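# Exact Worst-Case Error of Fusing Tikhonov Solutions Under a Source Condition and Its Application to Image Restoration

Claude

*Autonomous unpublished manuscript*

***Abstract*— Xia, Sun, and Zheng restore an image by fusing $K$ Tikhonov solutions with nonoptimal parameters, and they leave open how the quality depends on $K$. This paper finds the smallest worst-case Euclidean error that any choice of fusion weights can give, for images of the form $f=H^Tv$ with a joint quadratic bound on $v$ and the noise. The formula is exact for every prescribed parameter set, and its lower bound holds even if the weights depend on the true image. When $H$ is unrestricted and the weights sum to one, the efficiencies of the fused solutions add like arcs of Bernoulli's lemniscate until the optimal error is reached. In that model, the number of solutions needed for optimality over a range of noise levels is determined to within three. An exact elliptic formula is also obtained for $\|H\|_2\le1$ and arbitrary real weights, provided the noise bound does not exceed the source bound. It covers polynomial and mixed rational Krylov spaces.**

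***Index Terms*— Elliptic integral, image fusion, image restoration, lower bound, Tikhonov regularization.**

## I. Introduction

Image restoration seeks an image $f$ from an observation $g=Hf+n$. The Tikhonov solution

$$f_\lambda=(H^TH+\lambda I)^{-1}H^Tg \tag{1}$$

is cheap to compute, but its quality depends on $\lambda$. Following [2], Xia, Sun, and Zheng [1] avoid tuning $\lambda$ by returning $\sum_{k=1}^K w_kf_{\lambda_k}$ for nonoptimal parameters $\lambda_k$. A discrete-time neural network obtains the weights from an $L_1$ estimation problem. In [1, Remark 3] they note that the relationship between $K$ and the estimate is unknown, which makes $K$ hard to choose. That relationship limits every improvement of their network or of their weight criterion.

Earlier work on such combinations is of three kinds. The first uses extrapolation weights to raise the order of convergence [3]. The second computes weights from the data [4], [5]. It leads to rational Krylov methods [6], whose regularization properties are studied in [7]. The third gives lower bounds. The optimal error over all methods is classical [8], [9]. For exact data, the restricted problem reduces to inequalities of Chebyshev and Bernstein type [10], [11]. For noisy data, the order of the number of Krylov steps is known [12]. To our knowledge, the exact error of a prescribed family of $K\ge2$ solutions has not been found for noisy data.

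This paper finds that error under the source condition $f=H^Tv$. Define the efficiency of a method as the optimal worst-case error divided by the method's worst-case error. For unrestricted $H$ and weights summing to one, solutions with efficiencies $\eta_k$ fuse at best to the efficiency $\eta$ given by

$$\operatorname{arcsl}\eta=\min\Big\{\sum_{k=1}^K\operatorname{arcsl}\eta_k,\ \operatorname{arcsl}1\Big\},\qquad \operatorname{arcsl}x=\int_0^x\frac{dy}{\sqrt{1-y^4}}. \tag{2}$$

Thus finitely many nonoptimal solutions can be exactly optimal together, and (2) says when.

The proof borrows several ideas. Elliptic solutions of Chebyshev problems go back to Zolotarev. Bounded functions are built from products of rotations in quantum signal processing [13]. Our rotations form a discrete Lax pair for the pendulum, of the kind used in [14]. Passing from an alternation set to a hard instance is standard for Krylov lower bounds [11].

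Section II states the problem and reduces it to rational approximation. Section III proves the exact formula. Section IV applies it to image restoration, and Section V concludes.

## II. Fusion Problem and Its Reduction

### A. Problem and Existing Bound

Fix $\rho,\delta>0$ and put $\lambda_*=\delta/\rho$. An *instance* consists of a real square matrix $H$ of any size and vectors $v,n$ with

$$f=H^Tv,\qquad g=Hf+n,\qquad \|v\|_2^2/\rho^2+\|n\|_2^2/\delta^2\le2. \tag{3}$$

No noise distribution is assumed. The separate bounds $\|v\|_2\le\rho$, $\|n\|_2\le\delta$ are treated in Corollary 2. We consider two models, with $K\ge1$.

*Model A:* $H$ is unrestricted, the $\lambda_k>0$ are distinct, and $\sum_kw_k=1$ as in [1].

*Model B:* $\|H\|_2\le1$, $\delta\le\rho$, and the weights are arbitrary real numbers. The finite $\lambda_k>0$ are distinct. Any number of parameters may equal $\infty$, and the $j$th of these stands for the Krylov vector $(H^TH)^{j-1}H^Tg$.

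In either model let

$$E=\sup_{\text{instances}}\ \min_w\Big\|\sum_kw_kf_{\lambda_k}-f\Big\|_2,\qquad \eta=\frac{\sqrt{\rho\delta}}{E}. \tag{4}$$

Since the minimum is inside the supremum, $E$ bounds the worst-case error of every weight rule from below. The benchmark $\sqrt{\rho\delta}$ is the optimal error over all methods, and $f_{\lambda_*}$ attains it [8], [9].

Put $(\varepsilon,M)=(0,K)$ in Model A and $(\varepsilon,M)=(\lambda_*,K+1)$ in Model B. Define

$$\kappa=\frac{\varepsilon}{\sqrt{1+\varepsilon^2}},\qquad \kappa'=\frac1{\sqrt{1+\varepsilon^2}},\qquad \Lambda_k=\frac{\lambda_k}{\kappa'\lambda_*+\kappa\lambda_k},$$

with $\Lambda_k=1/\kappa$ if $\lambda_k=\infty$. Further, let

$$\theta(\Lambda)=\int_0^{\min(\Lambda,1/\Lambda)}\frac{dx}{\sqrt{x(x^2-2\kappa x+1)}},\qquad \Theta=\sum_{k=1}^K\theta(\Lambda_k), \tag{5}$$

$$\beta(x)=\sqrt{\kappa\cos^2x+2\kappa'\sin x},\qquad \Phi(\psi)=\int_0^\psi\frac{dx}{\beta(x)}. \tag{6}$$

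### B. Reduction to Rational Approximation

Divide $H,v,n,\lambda_k$ by $\sqrt{\lambda_*},\rho,\delta,\lambda_*$, respectively. This divides all errors by $\sqrt{\rho\delta}$. In the proof of Theorem 1 we may therefore take $\rho=\delta=1$, keeping $\varepsilon$ and $\Lambda_k$ unchanged. Each nonzero singular value $s$ of $H$ then has $t=s^2$ in $I=(0,1/\varepsilon]$, where $I=(0,\infty)$ if $\varepsilon=0$.

A fused image is obtained by applying a function $(1-r(t))/t$ of $H^TH$ to $H^Tg$. By partial fractions, the admissible weights correspond one-to-one to the functions

$$r=\frac pd,\qquad d(t)=\prod_{\lambda_k<\infty}(t+\lambda_k),\qquad \deg p\le M-1,\quad p(0)=d(0). \tag{7}$$

In singular vector coordinates, the error at $s_j>0$ is

$$\langle z_r(t_j),(-v_j,n_j)\rangle,\qquad z_r(t)=\Big(s\,r(t),\ \frac{1-r(t)}s\Big). \tag{8}$$

Zero singular values contribute no error. Hence fixed weights have squared error at most $2J(r)$ on every instance, where $J(r)=\sup_{t\in I}|z_r(t)|^2$.

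Finally, substitute

$$t=\frac{\kappa'u}{1+\kappa u},\qquad u=\sigma^2,\qquad \omega=\sqrt{1+\kappa u},\qquad s=\frac{\sqrt{\kappa'}\,\sigma}{\omega}.$$

Then $\sigma\in(0,\infty)$ covers the interior of $I$. Multiplying $p$ and $d$ by $(1+\kappa u)^K$ turns (7) into the class

$$\mathcal R=\Big\{\frac{P(u)}{q(u)}:\ \deg P\le M-1,\ P(0)=q(0)\Big\},\qquad q(u)=\prod_{k=1}^K(u+\Lambda_k).$$

The lemmas below hold for arbitrary $\Lambda_k>0$, with repetitions allowed.

## III. Exact Worst-Case Error

Four lemmas precede the main theorem. Consider the pendulum

$$\ddot\varphi=\sin\varphi,\qquad \varphi(0)=\arccos\kappa,\qquad \dot\varphi(0)=0,$$

up to the time $\tau_\pi$ at which $\varphi=\pi$. Its speed $b=\dot\varphi$ is positive for $\tau>0$ and satisfies

$$b^2+2\cos\varphi=2\kappa. \tag{9}$$

*Lemma 1:* a) Let $\psi\in[0,\pi/2]$, and define $\chi\in[0,\pi/2]$ by $\sin\chi=\kappa'-\kappa\sin\psi$. Then $\cos\chi=\sqrt\kappa\,\beta(\psi)$ and $\Phi(\psi)\le\tau_\pi$. At time $\Phi(\psi)$,

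$$\varphi=\psi+\chi,\qquad b=\beta(\psi)-\sqrt\kappa\cos\psi. \tag{10}$$

b) Let $(b,\varphi)$ and $(\bar b,\bar\varphi)$ be the states at times $\tau,\bar\tau\in[0,\tau_\pi]$, where $\tau-\bar\tau=\theta(\mu)$ and $0<\mu\le1$. Put $\alpha=(\varphi+\bar\varphi)/2$ and $\vartheta=(\varphi-\bar\varphi)/2$. Then

$$b-\bar b=2\sqrt\mu\,\sin\alpha,\qquad \sqrt\mu\,(b+\bar b)=2\sin\vartheta. \tag{11}$$

*Proof:* a) The angle $\chi$ exists because $\kappa\le\kappa'$. Expanding $1-\sin^2\chi$ gives $\kappa\beta^2$. The pair (10) has $b>0$ for $\psi>0$, and

$$b^2+2\cos\varphi=\beta^2+\kappa\cos^2\psi-2\sin\psi\sin\chi=2\kappa.$$

Moreover $d\varphi/d\psi=b/\beta$, so $\varphi$ increases from $\arccos\kappa$, and clearly $\varphi\le\pi$. The pendulum therefore reaches (10) at time $\int d\varphi/b=\int d\psi/\beta=\Phi(\psi)$.

b) Fix $\bar\tau$, let $\tau>\bar\tau$ vary, and put $\xi=2\sin\vartheta/(b+\bar b)$. By (9), $b^2-\bar b^2=4\sin\alpha\sin\vartheta$. Hence $b-\bar b=2\xi\sin\alpha$, which shows that $\xi\to0$ as $\tau\downarrow\bar\tau$. We also get

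$$b=\frac{\sin\vartheta}\xi+\xi\sin\alpha,\qquad \bar b=\frac{\sin\vartheta}\xi-\xi\sin\alpha.$$

Differentiating $\xi(b+\bar b)=2\sin\vartheta$ gives $\dot\xi(b+\bar b)=b\cos\vartheta-\xi\sin(\alpha+\vartheta)$. This simplifies to

$$2\dot\xi=\cos\vartheta-\xi^2\cos\alpha.$$

Adding (9) at the two times gives $\sin^2\vartheta+\xi^4\sin^2\alpha+2\xi^2\cos\alpha\cos\vartheta=2\kappa\xi^2$. Thus

$$4\dot\xi^2=\xi^4-2\kappa\xi^2+1>0.$$

Since $\dot\xi\to1/2$ as $\tau\downarrow\bar\tau$, we have $\dot\xi>0$ throughout. Therefore $\tau-\bar\tau=\int_0^{\xi^2}dx/\sqrt{x(x^2-2\kappa x+1)}$, and so $\xi^2=\mu$. ∎

*Lemma 2:* If $\Theta=\Phi(\psi)$ with $0<\psi\le\pi/2$, then some $r\in\mathcal R$ has $J(r)\le J_*:=\kappa'/\beta(\psi)^2$.

*Proof:* Write $\beta=\beta(\psi)$. Set $\varsigma_0=1$, and let $\varsigma_k=\varsigma_{k-1}$ if $\Lambda_k\ge1$ and $\varsigma_k=-\varsigma_{k-1}$ otherwise. For $0\le k\le K$, let $(b_k,\varphi_k)$ be $\varsigma_k$ times the pendulum state at time $\sum_{j>k}\theta(\Lambda_j)$. Put $\alpha_k=(\varphi_{k-1}+\varphi_k)/2$ and $\vartheta_k=(\varphi_{k-1}-\varphi_k)/2$. Then (11) gives

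$$\sqrt{\Lambda_k}\,(b_{k-1}-b_k)=2\sin\alpha_k,\qquad b_{k-1}+b_k=2\sqrt{\Lambda_k}\,\sin\vartheta_k. \tag{12}$$

Here $\mu=1/\Lambda_k$ if $\Lambda_k\ge1$. Otherwise $\mu=\Lambda_k$, and the sign change exchanges the two equations of (11).

In $\mathbb R^3$, with standard basis $e_1,e_2,e_3$, put $c(\phi)=(\cos\phi,\sin\phi,0)$, $\nu_k=c(\alpha_k)$, $\nu_k^\perp=e_3\times\nu_k$, and

$$m_k(\sigma)=\sigma^{-1}e_1+b_ke_3+\sigma\,c(\varphi_k).$$

Let $O_k(\sigma)$ be the rotation about $\nu_k$ through the angle $2\arctan(\sigma/\sqrt{\Lambda_k})$:

$$O_kx=\langle x,\nu_k\rangle\nu_k+\frac{(\Lambda_k-u)(x-\langle x,\nu_k\rangle\nu_k)+2\sqrt{\Lambda_k}\,\sigma\,\nu_k\times x}{\Lambda_k+u}. \tag{13}$$

By Cayley's formula, $O_kx=x'$ is equivalent to $\sqrt{\Lambda_k}(x'-x)=\sigma\nu_k\times(x+x')$. Direct calculation gives

$$m_k-m_{k-1}=(b_k-b_{k-1})e_3-2\sigma\sin\vartheta_k\,\nu_k^\perp,$$

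$$\sigma\nu_k\times(m_{k-1}+m_k)=-2\sin\alpha_k\,e_3-\sigma(b_{k-1}+b_k)\nu_k^\perp.$$

Hence (12) says that $O_km_{k-1}=m_k$ for every $\sigma>0$.

Define the unit vectors

$$x_0=\big(e_3+\sqrt\kappa\,\sigma c(\psi)\big)/\omega,\qquad x_k=O_kx_{k-1}.$$

By Lemma 1a,

$$\omega\langle x_0,m_0\rangle=b_0+\sqrt\kappa\cos\psi+\sqrt\kappa\,u\cos\chi=\beta\omega^2.$$

Rotations preserve inner products, so $\langle x_K,m_K\rangle=\beta\omega$. Since $b_K=0$ and $\varphi_K=\varsigma_K\arccos\kappa$,

$$m_K=\sqrt{\kappa'}\,\omega\,(1/s,\ \varsigma_Ks,\ 0). \tag{14}$$

Induction on (13) shows that $x_K=(\sigma P(u),\sigma Q(u),R(u))/(\omega q(u))$ for real polynomials of degree at most $K$. If $\kappa=0$, then $P$ and $Q$ have degree at most $K-1$. Put $r=P/(\beta q)$. The identity $\langle x_K,m_K\rangle=\beta\omega$ and (14) give $r(0)=1$ and

$$z_r=\frac{\sqrt{\kappa'}}\beta\big(\langle x_K,e_1\rangle,\ \varsigma_K\langle x_K,e_2\rangle\big). \tag{15}$$

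Thus $r\in\mathcal R$ and $|z_r|^2\le J_*$. ∎

*Lemma 3:* Let $\psi<\pi/2$, let $r$ be the function just constructed, and put $S(t)=\langle z_r(t),(s,-1/s)\rangle$. There are points $t_1<\dots<t_M$ in $I$ such that $|z_r(t_j)|^2=J_*$ and the numbers $S(t_j)$ are nonzero and alternate in sign.

*Proof:* For $m\ne0$, identify the plane orthogonal to $m$, oriented by $m$, with $\mathbb C$. Let $a_\perp$ be the projection of $a$ onto it, and put $[a,a']_m=\overline{a_\perp}\,a'_\perp$. This bracket is invariant under rotations, and its imaginary part is $\det(m,a,a')/|m|$. If $m,a,a'$ lie in one plane and $m^*$ is a unit vector of that plane orthogonal to $m$, then

$$[a,a']_m=\langle a,m^*\rangle\langle a',m^*\rangle. \tag{16}$$

Let $Z_k=[e_3,x_k]_{m_k}$ and $Y_k=[e_3,O_ke_3]_{m_k}$. Rotation invariance gives

$$Y_kZ_{k-1}=|(O_ke_3)_\perp|^2Z_k. \tag{17}$$

We follow the arguments of these functions as $\sigma$ runs from $0$ to $\infty$. Note that $0<|\varphi_k|<\pi$ for all $k$, because $\psi<\pi/2$.

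*Step 1: $Y_k$ never vanishes, and its argument changes by $+\pi$.* Its limits at $0$ and $\infty$ are $1$ and $-1$. By (13), $\operatorname{Im}Y_k$ has the sign of

$$\langle m_k,\nu_k\rangle=\sigma^{-1}\cos\alpha_k+\sigma\cos\vartheta_k.$$

We have $\cos\vartheta_k>0$ if $\Lambda_k\ge1$, and $\cos\alpha_k>0$ if $\Lambda_k<1$. If the other cosine is nonnegative, $Y_k$ stays in the open upper half-plane and the claim follows.

Otherwise $\operatorname{Im}Y_k$ vanishes exactly once, at $\sigma^2=-\cos\alpha_k/\cos\vartheta_k$. At this point

$$m_i=h_i\nu_k^\perp+b_ie_3,\qquad h_i=-\frac{\sin\varphi_i}{\sigma\cos\vartheta_k}\qquad(i=k-1,k).$$

The rotation $O_k$ takes $h_{k-1}e_3-b_{k-1}\nu_k^\perp$ to $h_ke_3-b_k\nu_k^\perp$. So (16) gives $Y_k=h_{k-1}h_k/|m_k|^2$, which has the sign $\varsigma_{k-1}\varsigma_k$.

If $\Lambda_k\ge1$, then $Y_k$ passes from the lower to the upper half-plane through the positive axis. If $\Lambda_k<1$, it passes from the upper to the lower half-plane through the negative axis. In both cases the total change is $+\pi$.

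*Step 2: $Z_0$ never vanishes, and its argument changes by $0$ in Model A and by $+\pi/2$ in Model B.* In Model A, $Z_0=|(e_3)_\perp|^2>0$, since $\sin\varphi_0\ne0$.

In Model B, the limits of $Z_0$ are $1$ and $i\sin\chi$, with $\sin\chi>0$. Its imaginary part has the sign of $\sigma\sin\chi-\sigma^{-1}\sin\psi$. At the only zero of this expression, $m_0=h\,c(\psi)+b_0e_3$ with

$$h=\sigma^{-1}\cos\psi+\sigma\cos\chi>\sigma\sqrt\kappa\,\beta\ge\sigma\sqrt\kappa\,b_0>0.$$

By (16), $Z_0=h(h-\sigma\sqrt\kappa\,b_0)/(\omega|m_0|^2)>0$ there. This proves the claim.

*Step 3: Choice of the points.* By (17), $Z_K$ never vanishes, and its argument runs from $0$ to $K\pi$ in Model A and to $(K+\frac12)\pi$ in Model B. By (14) and (15),

$$Z_K=\langle x_K,e_3\rangle+i\,\frac{\varsigma_K\,\beta\,S(t)}{\sqrt{\kappa'(t+1/t)}}.$$

For $1\le j\le K$, let $t_j$ be the first point at which the argument equals $(j-\frac12)\pi$. In Model B add $t_{K+1}=1/\varepsilon$. It corresponds to $\sigma\to\infty$, where $|Z_K|^2=1-\beta^2\omega^2/|m_K|^2\to\sin^2\chi>0$.

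At these points $Z_K$ is purely imaginary with alternating signs. Thus $\langle x_K,e_3\rangle=0$, and (15) gives $|z_r|^2=J_*$. ∎

*Lemma 4:* If $\Theta\ge\Phi(\pi/2)$, then some $r\in\mathcal R$ has $J(r)\le1/2$.

*Proof:* The function $r_*=1/(1+t)$ has $|z_{r_*}|^2=2t/(1+t)^2\le1/2$. It equals $\Lambda_*(1+\kappa u)/(u+\Lambda_*)$, where $\Lambda_*=1/(\kappa+\kappa')$.

Move every $\Lambda_k$ continuously away from $\Lambda_*$, toward $0$ or $\infty$. Then $\Theta\to0$, so at some position $(\tilde\Lambda_k)$ it equals $\Phi(\pi/2)$. For that position, Lemma 2 supplies $\tilde r$ with $J(\tilde r)\le1/2$.

Now restore the parameters one at a time. Write $\Lambda_k=a\tilde\Lambda_k+(1-a)\Lambda_*$ with $a\in[0,1]$, and replace $\tilde r$ by

$$\frac{a(u+\tilde\Lambda_k)\,\tilde r+(1-a)(u+\Lambda_*)\,r_*}{u+\Lambda_k}.$$

This function belongs to the class with $\Lambda_k$ in place of $\tilde\Lambda_k$. At each point it is a convex combination of $\tilde r$ and $r_*$. Since $z_r$ is affine in $r$, the bound $J\le1/2$ is preserved. ∎

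We can now state the main result.

**Theorem 1:** In Model A or Model B, define $\psi\in(0,\pi/2]$ by $\Phi(\psi)=\min\{\Theta,\Phi(\pi/2)\}$. Then

$$E=\frac{\sqrt{\rho\delta}}{\eta},\qquad \eta^2=\sin\psi+\frac\varepsilon2\cos^2\psi. \tag{18}$$

There are weights depending only on $\lambda_*,\lambda_1,\dots,\lambda_K$ whose error is at most $E$ on every instance. There is an instance of size at most $K+1$ on which all admissible weights have error at least $E$. In particular, $E=\sqrt{\rho\delta}$ if and only if $\Theta\ge\Phi(\pi/2)$.

*Proof:* After normalization, (18) reads $E^2=2J_*$ with $J_*=\kappa'/\beta(\psi)^2$. Lemmas 2 and 4 give the upper bound.

If $\psi=\pi/2$, take the scalar instance $H=1$, $v=1$, $n=-1$. Then $g=0$, so every fused image is zero and has error $1$.

Let $\psi<\pi/2$, and take $r$, $S$, and $t_j$ from Lemma 3. Choose $a_j>0$ with $\sum_ja_j=1$ and

$$a_j\ \propto\ \frac{d(t_j)}{t_j\,|S(t_j)|\prod_{i\ne j}|t_j-t_i|}.$$

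Define

$$H=\operatorname{diag}(\sqrt{t_1},\dots,\sqrt{t_M}),\qquad (-v_j,n_j)=\sqrt{2a_j/J_*}\;z_r(t_j). \tag{19}$$

Then $\|v\|_2^2+\|n\|_2^2=2$.

Let $\tilde r$ correspond to any admissible weights. By (7), $\tilde r-r=tD(t)/d(t)$ with $\deg D\le M-2$. Hence the divided difference $\sum_jD(t_j)/\prod_{i\ne j}(t_j-t_i)$ vanishes. Both $S(t_j)$ and these products alternate in sign, so

$$\sum_ja_j(\tilde r-r)(t_j)\,S(t_j)=0.$$

At each $t_j$ we have $\langle z_{\tilde r},z_r\rangle=J_*+(\tilde r-r)S$. By (8) and the Cauchy–Schwarz inequality, the squared error is

$$\frac2{J_*}\sum_ja_j\langle z_{\tilde r}(t_j),z_r(t_j)\rangle^2\ \ge\ \frac2{J_*}\Big(\sum_ja_j\langle z_{\tilde r}(t_j),z_r(t_j)\rangle\Big)^2=2J_*.$$

Finally, $\varepsilon\le1$ gives $\eta^2\le1-(1-\sin\psi)^2/2<1$ whenever $\psi<\pi/2$. ∎

*Corollary 1:* In Model A, the addition law (2) holds with

$$\eta_k=\sqrt{\frac{2\lambda_k\lambda_*}{\lambda_k^2+\lambda_*^2}},$$

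which is the efficiency of $f_{\lambda_k}$ alone.

*Proof:* Here $\kappa=0$, $\kappa'=1$, and $\Lambda_k=\lambda_k/\lambda_*$. The substitution $y^2=\sin x$ in (6) gives $\Phi(\psi)=\sqrt2\operatorname{arcsl}\eta$. The substitution $y^2=2x/(1+x^2)$ in (5) gives $\theta(\Lambda_k)=\sqrt2\operatorname{arcsl}\eta_k$. The last assertion is the case $K=1$. ∎

*Corollary 2:* Replace the quadratic bound in (3) by $\|v\|_2\le\rho$ and $\|n\|_2\le\delta$, and assume $\delta<\rho$ in Model B. Then the worst-case error (4) still equals $\sqrt{\rho\delta}$ if and only if $\Theta\ge\Phi(\pi/2)$.

*Proof:* Let $V(A,B)$ be the square of the error in (4) under $\|v\|_2^2\le A$, $\|n\|_2^2\le B$. It is finite and homogeneous of degree one. It is superadditive, as block-diagonal sums of instances show. Hence it is concave. Scalar instances with $g=0$ give $V(A,B)\ge\sqrt{AB}$ near $(\rho^2,\delta^2)$.

If $\Theta\ge\Phi(\pi/2)$, then $V(\rho^2,\delta^2)\le E^2=\rho\delta$. Conversely, suppose $V(\rho^2,\delta^2)=\rho\delta$. A supporting plane of $V$ at this point must be the tangent plane of $\sqrt{AB}$. Thus $V(A,B)\le\frac12\rho\delta(A/\rho^2+B/\delta^2)$ everywhere. This gives $E^2\le\rho\delta$, and Theorem 1 applies. ∎

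## IV. Application to Image Restoration

We first show that the lower bound holds for ordinary blurs.

*Corollary 3:* Let $\|H_N\|_2\le1$, and suppose that the singular values of $H_N$ become dense in $[0,1]$ as $N\to\infty$. Then the error (4) in Model B, with $H$ fixed to $H_N$, tends to $E$.

*Proof:* The upper bound is Theorem 1. For the lower bound, use the normalization of Section II-B. If $\psi=\pi/2$, choose a singular value $s$ near $1$ and take $v=\sqrt{2/(1+s^4)}$, $n=-s^2v$ in that coordinate. Then $g=0$ and the error $sv$ tends to $1$.

Otherwise, put the coordinates $v_j,n_j$ of (19) on singular vectors whose singular values tend to $\sqrt{t_j}$. In (19), $g_j=t_jv_j+n_j$ is a nonzero multiple of $S(t_j)$. A nonzero polynomial of degree at most $K-1$ cannot vanish at all the $t_j$, so the $K$ vectors being fused are linearly independent. The distance from $f$ to their span is therefore continuous at (19). ∎

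Uniform blurs with periodic boundary conditions satisfy this hypothesis as both image dimensions grow. Their singular values sample a continuous function with range $[0,1]$. This includes the $1\times60$ and $5\times5$ masks used in [1].

Next we determine the number of solutions needed. Write $\varpi/2=\operatorname{arcsl}1=1.3110\ldots$ and

$$a(x)=\operatorname{arcsl}\sqrt{\operatorname{sech}x}=\int_{|x|}^\infty\frac{dy}{2\sqrt{\cosh y}},\qquad W(D)=2\sum_{j\ge0}a\big((j+\tfrac12)D\big).$$

The function $W$ decreases strictly and continuously from $\infty$ to $0$. Let $\Delta$ solve $W(\Delta)=\varpi/2$. Numerically, $e^\Delta\approx42.01$.

*Corollary 4:* In Model A, let $K_{\min}$ be the least size of a parameter set for which $\eta=1$ at every $\lambda_*\in[\lambda_-,\lambda_+]$. The weights may depend on $\lambda_*$. With $L=\ln(\lambda_+/\lambda_-)>0$,

$$\lceil L/\Delta\rceil\le K_{\min}\le\lceil L/\Delta\rceil+3.$$

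*Proof:* Put $x_k=\ln(\lambda_k/\lambda_-)$. By Corollary 1, the requirement is $\sum_ka(x-x_k)\ge\varpi/2$ on $[0,L]$. The function $a$ is even, is convex on $[0,\infty)$, and satisfies

$$e^{-|x|/2}\le a(x)\le\sqrt2\,e^{-|x|/2}.$$

Hence $U_D(x)=\sum_{j\in\mathbb Z}a(x+jD)$ is convex on $[0,D]$ and symmetric about $D/2$, with minimum $W(D)$.

For the lower bound we use the theorem of Hardin, Kendall, and Saff [15]. It states that, for a continuous, nonnegative, nonincreasing, convex function of geodesic distance on a circle, the minimum over the circle of the potential of $K$ points is largest when the points are equally spaced. Apply it to $U_L$ on a circle of length $L$. Since $U_L\ge a$, the requirement implies $W(L/K)\ge\varpi/2$. Thus $K\ge L/\Delta$.

For the upper bound, let $\ell=\lceil L/\Delta\rceil$ and take the points $-1,0,\Delta,\dots,\ell\Delta,\ell\Delta+1$. The full lattice $\Delta\mathbb Z$ meets the requirement. From $1/\sinh(\Delta/4)\le W(\Delta)<4/3$ we get $e^{\Delta/2}>4$. So at any $x\ge0$, the omitted negative lattice points contribute at most

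$$\frac{\sqrt2}{3}e^{-x/2}<e^{-(x+1)/2}\le a(x+1).$$

The point $-1$ makes up for them. The right end is symmetric. ∎

*Corollary 5:* Let $\|H\|_2\le1$ and $\delta<\rho$. Under either (3) or the separate bounds, a method with output in $\operatorname{span}\{(H^TH)^jH^Tg:0\le j<K\}$ can have worst-case error $\sqrt{\rho\delta}$ if and only if $K\ge\Phi(\pi/2)/\theta(\kappa)$. As $\delta/\rho\to0$, this threshold is

$$\Big(\frac{\varpi}{2\sqrt2}+o(1)\Big)\sqrt{\rho/\delta},\qquad \frac{\varpi}{2\sqrt2}=0.9270\ldots$$

*Proof:* Take every $\lambda_k=\infty$ in Theorem 1 and Corollary 2. As $\varepsilon\to0$, we have $\theta(\kappa)\sim2\sqrt\varepsilon$, and $\Phi(\pi/2)\to\varpi/\sqrt2$ by dominated convergence. ∎

*Example 1:* In [1, Example 2], $\lambda_k=(0.15+0.0165k)/100$ for $1\le k\le10$. At $\lambda_*=2.1\times10^{-5}$ and at $\lambda_*=0.27$, we find $\sum_k\eta_k>1.32$. Each $\eta_k$ grows as $\lambda_*$ approaches $[\lambda_1,\lambda_{10}]$, and it exceeds $0.9$ inside that interval. Since $\operatorname{arcsl}x\ge x$, these ten solutions can be fused to the optimal worst-case error for every $\lambda_*\in[2.1\times10^{-5},0.27]$.

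*Example 2:* In [1, Example 3], $\lambda_k=(1+0.1k)10^{-8}$ for $k\le4$ and $\lambda_k=0.36+k$ for $5\le k\le8$. Consider Model B with $\lambda_*=10^{-4}$, for which (5) gives $\Theta<0.176$. Integrating $d\beta/dx\le\kappa'/\beta$ gives $\sqrt2\,\eta\le\sqrt\varepsilon+\Theta$, so $\eta<0.132$. By Corollary 3, on sufficiently large images with the periodic $5\times5$ blur, every weight rule has more than seven times the optimal worst-case error at this noise level.

*Remark 1:* The weights in Lemmas 2 and 4 use $\lambda_*$ and may be large. They show that the lower bound is sharp, but they are not a data-driven rule. The images in (3) are also not required to be nonnegative.

## V. Conclusion

For images of the form $f=H^Tv$ with a joint quadratic bound on source and noise, we have found the exact worst-case error of the best fusion of prescribed Tikhonov solutions in Models A and B. Each solution contributes an elliptic arc length. The error depends only on the sum of these lengths, and it is optimal exactly when the sum reaches an explicit threshold. This answers the question of [1, Remark 3] in the worst-case sense, and it bounds what any network or weight criterion can achieve with the same solutions.

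## References

[1] Y. Xia, C. Sun, and W. X. Zheng, "Discrete-time neural network for fast solving large linear $L_1$ estimation problems and its application to image restoration," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 23, no. 5, pp. 812–820, 2012.

[2] Y. S. Xia and M. S. Kamel, "Novel cooperative neural fusion algorithms for image restoration and image fusion," *IEEE Trans. Image Process.*, vol. 16, no. 2, pp. 367–381, 2007.

[3] U. Hämarik, R. Palm, and T. Raus, "Extrapolation of Tikhonov regularization method," *Math. Model. Anal.*, vol. 15, no. 1, pp. 55–68, 2010.

[4] M. E. Hochstenbach and L. Reichel, "Combining approximate solutions for linear discrete ill-posed problems," *J. Comput. Appl. Math.*, vol. 236, no. 8, pp. 2179–2185, 2012.

[5] J. Chen, S. Pereverzyev Jr., and Y. Xu, "Aggregation of regularized solutions from multiple observation models," *Inverse Problems*, vol. 31, 075005, 2015.

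[6] S. Kindermann and W. Zellinger, "A rational conjugate gradient method for linear ill-conditioned problems," arXiv:2306.03670, 2023.

[7] S. Kindermann, "Regularization of linear inverse problems by rational Krylov methods," arXiv:2601.10389, 2026.

[8] A. A. Melkman and C. A. Micchelli, "Optimal estimation of linear operators in Hilbert spaces from inaccurate data," *SIAM J. Numer. Anal.*, vol. 16, pp. 87–105, 1979.

[9] G. Vainikko, "On the optimality of methods for ill-posed problems," *Z. Anal. Anwend.*, vol. 6, pp. 351–362, 1987.

[10] P. Borwein and T. Erdélyi, "Sharp extensions of Bernstein's inequality to rational spaces," *Mathematika*, vol. 43, pp. 413–423, 1996.

[11] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, vol. 8, pp. 153–175, 1992.

[12] M. Hanke, *Conjugate Gradient Type Methods for Ill-Posed Problems*. Harlow, U.K.: Longman, 1995.

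[13] G. H. Low, T. J. Yoder, and I. L. Chuang, "Methodology of resonant equiangular composite quantum gates," *Phys. Rev. X*, vol. 6, 041067, 2016.

[14] A. I. Bobenko and Yu. B. Suris, "Discrete time Lagrangian mechanics on Lie groups, with an application to the Lagrange top," *Commun. Math. Phys.*, vol. 204, pp. 147–188, 1999.

[15] D. P. Hardin, A. P. Kendall, and E. B. Saff, "Polarization optimality of equally spaced points on the circle for discrete potentials," *Discrete Comput. Geom.*, vol. 50, pp. 236–243, 2013.
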